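# Consistency and Collapse of Best Entropy Estimates Based on the Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fisher best entropy estimate of order $n$ is the density of least Fisher information which shares the Fourier coefficients up to order $n$ with an unknown spectrum. We study these estimates when the true Fisher information may be infinite, and we find sharp thresholds for their consistency. For a density bounded away from zero, they converge in $L^1$ if the density lies in $L^{5/3}$, and along a set of orders of density one if it is merely integrable. For a density which may vanish, they converge in $L^1$ under a Lipschitz condition. Neither the exponent $5/3$ nor the Hölder exponent $1$ can be lowered: below either threshold there are densities whose estimates tend to zero almost everywhere along a subsequence. A spectral line on a background bounded away from zero and infinity prevents convergence to that background on every set of positive measure.

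*AMS subject classification:* 62M15, 41A25, 42A70

*Keywords and phrases:* Spectral density estimation, Fisher information, moment problem, consistency

## 1 Introduction

Many reconstruction problems ask for a finite nonnegative measure $\mu$ on $T=[-\pi,\pi]$ of which only the Fourier coefficients

$$b_k=\int_T e^{ikt}\,d\mu(t),\qquad k=0,\dots,n, \tag{1.1}$$

are available. For a stationary time series, the $b_k$ are the autocovariances and $\mu$ is the spectral measure. We write $\bar x$ for the density of the absolutely continuous part of $\mu$. The atoms of $\mu$ are the spectral lines.

Best entropy estimation selects, among the densities with the coefficients (1.1), the one which minimizes a convex functional. The classical choices are the Boltzmann–Shannon functional $\int x\log x$ and the Burg functional $-\int\log x$. Borwein, Lewis and Noll [3] developed the theory of a third choice, the Fisher information, which is meant to produce smoother estimates. Numerical results are in [4]. The program is

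$$(P_n)\qquad\begin{array}{ll}\text{minimize}& I(x)=\displaystyle\int_T x'(t)^2/x(t)\,dt\\[2mm] \text{subject to}& x\ge0 \text{ absolutely continuous on }T,\\[1mm] &\displaystyle\int_T e^{ikt}x(t)\,dt=b_k\quad\text{for }k=0,\dots,n.\end{array}$$

Its solution is denoted by $x_n$.

The first question about any such method is whether the estimates tend to $\bar x$. For the classical entropies this requires no smoothness. The Boltzmann–Shannon estimates converge in $L^1$ for every density of finite entropy [2]; see [14] for other integrands. The Burg estimates converge to $\bar x$ in measure whenever $\bar x>0$ almost everywhere, whatever the singular part of $\mu$ [10].

Much less is known for $(P_n)$. Uniform convergence for positive $C^1$ densities is proved in [3]. Noll [11] obtained rates for positive densities of class $C^k$, $k\ge3$, under boundary conditions. Related programs in density functional theory are studied in [7, 8]. To our knowledge, all convergence results so far require $I(\bar x)<\infty$. This excludes every spectrum with a jump, a pole, a line or a zero of first order.

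We drop this assumption and prove the following.

1. If $\mu=\bar x\,dt$ with $\bar x\ge\delta>0$ and $\bar x\in L^{5/3}$, then $\|x_n-\bar x\|_1\to0$ (Theorem 5.2). For a generic $\bar x\ge1$ in $\bigcap_{p<5/3}L^p$, a subsequence of the $x_n$ tends to zero almost everywhere (Theorem 5.4).

2. If $\mu=\bar x\,dt\neq0$ with $\bar x\ge0$ periodic and Lipschitz, then $\|x_n-\bar x\|_1=O(n^{-1/2})$ (Theorem 6.2). For a generic $\bar x\ge0$ which vanishes at the origin and is Hölder continuous of every order less than one, a subsequence again tends to zero almost everywhere (Theorem 6.3).

3. If $\mu\ge\delta\,dt$ has no atoms, then $x_n\to\bar x$ in measure along a set of orders of density one (Theorem 4.2). For every integrable density $\bar x\ge\delta$ this gives
$$\frac1N\sum_{n\le N}\|x_n-\bar x\|_1\to0. \tag{1.2}$$

4. For a sinusoid in white noise, there is no set of positive measure on which $x_n$ converges in measure to the noise level (Theorem 4.3).

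The Burg estimates converge in measure to $\bar x$ in all of these counterexamples. The Boltzmann–Shannon estimates converge in $L^1$ in those of items 1 and 2. So the smoothing objective can destroy a spectrum which both classical methods recover. The reason is that $(P_n)$ will create oscillations at all frequencies in order to widen its sharpest peak slightly.

The effect is governed by the growth of the optimal values. For $\mu\ge\delta\,dt$, the condition

$$I(x_n)=o(n^3) \tag{1.3}$$

is necessary for convergence to $\bar x$ in measure on any set of positive measure. It is sufficient for convergence in measure on all of $T$ along a set of orders of density one.

The paper is organized as follows. Section 2 recalls the duality theory and derives two inequalities for the optimal values. Section 3 gives dual criteria for convergence and divergence. Section 4 treats condition (1.3) and spectral lines. Sections 5 and 6 establish the two thresholds, and Section 7 deals with sample autocovariances.

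## 2 Duality

Integrals in which no measure is displayed are taken over $T$ with respect to $dt$. We put $J(x)=I(x)/4=\int((\sqrt x)')^2$ and $J_n=J_n(\mu)=J(x_n)$. Thus $0=J_0\le J_1\le\cdots$. The real trigonometric polynomials of degree at most $n$ are denoted by $\mathcal T_n$.

We consider $(P_n)$ only for measures with infinite support. It is then feasible, since the Burg estimate satisfies the constraints. The following result is from [3]; see also [11, Theorem 2.1].

**Theorem 2.1** *The solution $x_n$ is unique, smooth and strictly positive on $T$. The function $w_n=x_n'/(2x_n)$ satisfies*

$$V_n:=w_n'+w_n^2\in\mathcal T_n,\qquad w_n(\pm\pi)=0.$$

In particular, $u_n=\sqrt{x_n}$ solves $u_n''=V_nu_n$. If $w\in C^1(T)$ vanishes at $\pm\pi$ and $0\le v\in H^1(T)$, integration by parts gives

$$J(v^2)+\int(w'+w^2)v^2=\int(v'-wv)^2. \tag{2.1}$$

Let $\mathcal V_n$ be the set of $V\in\mathcal T_n$ such that $J(y)+\int Vy\ge0$ for all $y\ge0$. By (2.1), $V_n\in\mathcal V_n$ and

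$$J_n(\mu)=-\int V_n\,d\mu=\max_{V\in\mathcal V_n}\Big(-\int V\,d\mu\Big). \tag{2.2}$$

Taking for $w$ a multiple of a nonzero $q\in\mathcal T_k$ with $q(\pi)=0$, we get the Cramér–Rao bound (compare [9])

$$J_{2k}(\mu)\ge\Big(\int q'\,d\mu\Big)^2\Big/\Big(4\int q^2\,d\mu\Big). \tag{2.3}$$

For fixed $n$, the value $J_n$ is convex on the open cone of positive definite data, hence continuous. Compactness of the embedding $H^1\subset C(T)$, lower semicontinuity of $J$ and uniqueness then show that $x_n\in C(T)$ depends continuously on the data.

The next lemma rests on the IMS localization formula for Schrödinger operators [6, Section 3.1].

**Lemma 2.2** *Let $\chi\in\mathcal T_\ell$ with $0<\chi\le1$, and let $V\in\mathcal V_n$. Put $D(\nu)=J_n(\nu)+\int V\,d\nu$. Then*

(a) $J_n(\chi\nu)\le J_{n+\ell}(\nu)+\frac14\ell^2\nu(T)$;

(b) $D(\chi\nu)\le D(\nu)+J_{n+\ell}(\nu)-J_n(\nu)+\frac14\ell^2\nu(T)$.

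**Proof.** Let $x$ solve $(P_{n+\ell})$ for $\nu$. The Bernstein–Szegő inequality for $2\chi-1$ reads $\chi'^2\le\ell^2\chi(1-\chi)$. Therefore

$$J(\chi x)+J((1-\chi)x)=J(x)+\int\Big((\sqrt\chi\,)'^2+(\sqrt{1-\chi}\,)'^2\Big)x\le J_{n+\ell}(\nu)+\tfrac14\ell^2\nu(T).$$

Up to order $n$, the functions $\chi x$ and $(1-\chi)x$ have the moments of $\chi\nu$ and $(1-\chi)\nu$. Hence $J_n(\chi\nu)\le J(\chi x)$ and $-\int V(1-\chi)\,d\nu\le J((1-\chi)x)$. Both claims follow. □

Write $\mathcal M(f)=\exp\big(\frac1{2\pi}\int\log|f|\big)$ for the geometric mean of $|f|$.

**Lemma 2.3** *We have $J_n-J_{n-1}\le4\mu(T)\,\mathcal M(V_n)$.*

**Proof.** Let $c_n$ be the coefficient of $e^{int}$ in $V_n$. Since $J_{n-1}\ge-\int V_nx_{n-1}$, and since $x_{n-1}$ and $x_n$ share their moments of order less than $n$,

$$J_n-J_{n-1}\le\int V_n(x_{n-1}-x_n)\le4\mu(T)|c_n|.$$

Jensen's formula gives $|c_n|\le\mathcal M(V_n)$. □

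**Notation**

For measures, arcs and convolutions we identify the endpoints of $T$, although $x_n$ need not be periodic. Distances $|s-t|$ are taken on the circle, $B(t,r)$ is the open arc of radius $r$, and $\mu_N(t)=\mu(B(t,1/N))$. We write $V_-=\max(-V,0)$. The positive constants $c,C$ never depend on $n$ or $N$.

The Fejér kernel of degree $j$ and integral one is $F_j$. With $j=\lfloor n/2\rfloor$, the Jackson kernel is $G_n=F_j^2/\int F_j^2\in\mathcal T_n$.

Given $N$ and $P\in\mathcal T_{4N}$, put $P^*(t)=N\int(1+N|t-s|)^{-6}|P(s)|\,ds$. Reproducing $P$ by a kernel with a smooth Fourier multiplier gives

$$\sup_{B(t,1/N)}|P^{(i)}|\le CN^iP^*(t),\qquad i=0,1,2. \tag{2.4}$$

Let $K_h$ be the periodization of the kernel $e^{-|t|/h}/(2h)$ on the line. Then $|K_h'|\le K_h/h$ and $K_h*P-P=h^2K_h*P''$. Hence

$$|K_h*P-P|\le C\theta P^*\qquad\text{if } h=\sqrt\theta/N,\quad 0<\theta\le1. \tag{2.5}$$

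Testing $V\in\mathcal V_{4N}$ with translates of $K_h$ gives $K_h*V\ge-1/(4h^2)$ for all $h>0$. Consequently

$$V_-\le\frac{N^2}{4\theta}+C\theta V^*\quad(0<\theta\le1),\qquad \|V_-\|_\infty\le\|V''\|_\infty^{1/2}. \tag{2.6}$$

Testing with the square of a sine arch shows that

$$\text{an arc on which } V\le-s<0\text{ has length at most }\pi/\sqrt s. \tag{2.7}$$

An *$N$-weight* is a periodic $C^1$ function $\Psi$ with $0<\Psi\le1$ and $\Psi(s)\le C_0(1+N|s-t|)^3\Psi(t)$ for all $s,t$, where $C_0=8e^{16}$.

## 3 Dual Criteria for Convergence

Roughly speaking, $x_n$ is close to $\bar x$ where $|V_n|\ll n^2$, and it is close to zero outside narrow peaks where $|V_n|\gg n^2$. This section makes that precise. We start with an a priori bound.

**Lemma 3.1** *Let $\mu\ge\delta\,dt$, let $\Psi$ be an $N$-weight and let $V\in\mathcal V_{4N}$. With absolute constants,*

(a) $\displaystyle\int_A\Psi V_-\,d\mu\le\frac{N^3}{\eta}\int_A\Psi\mu_N\,d\mu+C\eta\int\Psi|V|$ *for Borel sets $A$ and $0<\eta\le\delta$;*

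(b) $\displaystyle\frac\delta2\int\Psi|V|\le\int\Psi V\,d\mu+\frac{CN^3}{\delta}\int\Psi\mu_N\,d\mu$.

*In particular, $J_{4N}(\Psi\mu)\le C\delta^{-1}N^3\int\Psi\mu_N\,d\mu$.*

**Proof.** Apply (2.6) at the point $t$ with $\theta=\eta/(N\mu_N(t))\le1$. Every arc $S$ of length less than $1/N$ satisfies $\int_S d\mu/\mu_N\le1$. Therefore

$$\int\frac{\Psi V^*}{N\mu_N}\,d\mu\le C_0\int\Psi(s)|V(s)|\int\frac{d\mu(t)}{(1+N|t-s|)^3\mu_N(t)}\,ds\le C\int\Psi|V|.$$

This proves (a). For (b), use $\delta\int\Psi|V|\le\int\Psi V\,d\mu+2\int\Psi V_-\,d\mu$ and take for $\eta$ a small multiple of $\delta$. The last claim follows from (2.2). □

**Lemma 3.2** *Let $(n,N)$ run through a sequence with $N\to\infty$ and $N\le n\le2N$. Let $\Psi=\Psi^{(N)}$ be $N$-weights with $\|\Psi'\|_\infty=o(N)$ and $\Psi\ge\Psi_\infty$, where $\Psi_\infty\ge0$ is a fixed measurable function. Fix $\delta>0$. Suppose that $\int\Psi|V_n|=O(N^2)$, and that for each $\eta>0$ there is a bounded function $g\ge\delta$ with*

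$$\limsup N^{-2}\int\Psi V_n\,g\le\eta.$$

*Then $x_n\to\bar x$ in measure on $\{\Psi_\infty>0\}$.*

**Proof.** Fix $\eta$, $g$ and $\theta\in(0,1]$. Put $h=\sqrt\theta/N$ and $y=K_h*(\Psi g)$. By (2.5),

$$\int V_ny\le\int\Psi V_ng+C\theta\|g\|_\infty\int\Psi|V_n|.$$

On the other hand,

$$\int V_ny=\int(w_n^2y-w_ny')\ge\frac12\int w_n^2y-\frac12\int\frac{y'^2}y.$$

We have $y\ge c\delta\Psi$ with $c$ absolute. Since $|y'|\le y/h$ and $\int K_h'=0$,

$$\int\frac{y'^2}y\le\frac{\|y'\|_1}h\le\frac1{h^2}\int K_h(s)\,\|(\Psi g)(\cdot-s)-\Psi g\|_1\,ds=o(N^2).$$

Letting $N\to\infty$, then $\theta\to0$, then $\eta\to0$, we obtain $\int\Psi w_n^2=o(n^2)$.

Fix a large $R$ and put $\omega_n(t)=\int_{B(t,R/n)}|w_n|$. Then $\int\Psi\omega_n^2\le C_Rn^{-2}\int\Psi w_n^2\to0$. So $\omega_n\to0$ in measure on $\{\Psi_\infty>0\}$.

Outside $B(0,R/n)$ we have $G_n\le CR^{-2}F_j$, where $j=\lfloor n/2\rfloor$. Since $(\log x_n)'=2w_n$, it follows for $|t|<\pi-R/n$ that

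$$|G_n*x_n(t)-\xi_n(t)x_n(t)|\le CR^{-2}F_j*x_n(t),$$

where $(1-CR^{-2})e^{-2\omega_n}\le\xi_n\le e^{2\omega_n}$. Both $G_n*x_n=G_n*\mu$ and $F_j*x_n=F_j*\mu$ tend to $\bar x$ almost everywhere. As $R$ is arbitrary, the claim follows. □

In the next two proofs we use that a set $\{|V_n|>s\}\cap(-\pi,\pi)$ with $s>0$ has at most $3n$ components.

**Lemma 3.3** *Suppose that $\bar x>0$ on $E$ and that $x_n\to\bar x$ in measure on $E$ along a subsequence. Then $V_n/n^2\to0$ in measure on $E$ along that subsequence.*

**Proof.** Otherwise there are $a,\epsilon>0$ with $|E\cap\{|V_n|>\epsilon n^2\}|\ge a$ for infinitely many of these $n$. Put $h=a/(12n)$. For $t$ in a subset of $E$ of measure at least $a/2$, the interval $[t-h,t+h]$ lies in one component of $\{|V_n|>\epsilon n^2\}\cap(-\pi,\pi)$.

For such $t$, the positive function $g(s)=u_n(t+s)+u_n(t-s)$ has $g'(0)=0$. On $[0,h]$ it satisfies either $g''\ge\epsilon n^2g$ or $g''\le-\epsilon n^2g$. Hence $g(h)/g(0)$ or its reciprocal is at least $1+\epsilon n^2h^2/2=1+\epsilon a^2/288$.

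But translation is continuous for convergence in measure, so $u_n(\cdot\pm h)\to\sqrt{\bar x}$ in measure on $E$. This is a contradiction. □

**Lemma 3.4** *For $A\ge1$, with an absolute constant,*

$$\int\min(x_n,1)\le\big|\{|V_n|\le An^2\}\big|+C(1+\mu(T))A^{-1/3}.$$

**Proof.** By (2.7), the set $\{V_n<-An^2\}$ has measure at most $3\pi A^{-1/2}$. Let $U=\{V_n>An^2\}\cap(-\pi,\pi)$, $h=A^{-1/3}/n$ and $\zeta=\min(1,\operatorname{dist}(\cdot,U^c)/h)$. Identity (2.1) with $w=w_n$ and $v=\zeta u_n$ gives

$$An^2\int\zeta^2x_n\le\int\zeta'^2x_n\le h^{-2}\mu(T).$$

Thus $\int\zeta^2x_n\le A^{-1/3}\mu(T)$, while $|U\cap\{\zeta<1\}|\le6A^{-1/3}$. □

Finally, a lower bound on a geometric mean keeps a function large on most of $T$. If $\int|f|\le B$ and $0<s<1$, then

$$\big|\{|f|\le sB\}\big|\le\frac{1+2\pi\log(B/\mathcal M(f))}{\log(1/s)}. \tag{3.1}$$

Indeed, $\int\log^+(|f|/B)\le1$, so the numerator bounds $\int\log^-(|f|/B)$.

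## 4 Cubic Growth and Spectral Lines

Throughout this section $\mu\ge\delta\,dt$ with $\delta>0$. We damp the concentrated parts of $\mu$ one scale at a time. By Lemma 2.2, each step costs an increment of an optimal value, and these increments telescope when we average over the order.

Let $\varrho:T\to[0,1]$ be a Borel function. Put $\ell_i=\ell_02^i$, where the absolute integer $\ell_0$ is so large that $F_{\ell_i}$ has mass at least $6/7$ in $B(0,2^{-i})$. Let $E_i$ be the open $2^{-i}$-neighbourhood of $\{\varrho\ge2^{-i}\}$, and define

$$\chi_i=1-\tfrac78F_{\ell_i}*1_{E_i},\qquad\Psi_k=\chi_1\cdots\chi_k,\qquad\Psi_0=1.$$

Then $1/8\le\chi_i\le1$. By Bernstein's inequality,

$$|\log\chi_i(s)-\log\chi_i(t)|\le\min(\log8,\,8\ell_i|s-t|).$$

Summing over $i$ shows that $\Psi_k$ is an $N$-weight when $\ell_k\le N$, and that $|\Psi_k'|\le16\ell_k$. Since $\chi_i\le1/4$ on $\{\varrho\ge2^{-i}\}$, we also have

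$$\Psi_i\le\min\big(1,(2^i\varrho)^{-2}\big),\qquad\sum_{i\ge1}2^i\varrho\,\Psi_{i-1}\le C. \tag{4.1}$$

**Lemma 4.1** *Let $\ell_k\le N$. There are numbers $d_n\ge0$ with $\int\Psi_kV_n\,d\mu\le d_n$ for $N<n\le2N$ and*

$$\frac1{N^3}\sum_{N<n\le2N}d_n\le\sum_{i=1}^ka_i+\frac{\ell_k^2}{N^2}\mu(T),$$

*where*

$$a_i:=\frac{\ell_i}{N^3}J_{3N}(\Psi_{i-1}\mu)\le\frac C\delta\int2^i\Psi_{i-1}\mu_N\,d\mu.$$

**Proof.** Apply Lemma 2.2(b) $k$ times with $V=V_n$, starting from $D(\mu)=0$. This gives

$$\int\Psi_kV_n\,d\mu\le D(\Psi_k\mu)\le\sum_{i=1}^k\big(J_{n+\ell_i}(\Psi_{i-1}\mu)-J_n(\Psi_{i-1}\mu)\big)+\ell_k^2\mu(T)=:d_n.$$

By monotonicity, the sum over $n$ of the $i$th difference is at most $\ell_iJ_{3N}(\Psi_{i-1}\mu)$. The bound on $a_i$ comes from Lemma 3.1. □

**Theorem 4.2** *Let $\mu\ge\delta\,dt$ with $\delta>0$.*

(a) *If $x_n\to\bar x$ in measure on some set of positive measure, then $I(x_n)=o(n^3)$.*

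(b) *If $I(x_n)=o(n^3)$, then $x_n\to\bar x$ in measure on $T$ along a set of orders of density one.*

(c) *The hypothesis of* (b) *holds if $\mu$ has no atoms. If $\mu$ is absolutely continuous, then* (1.2) *holds.*

**Proof.** (a) Take $\varrho=\mu_N/\mu(T)$, and let $k$ be maximal with $\ell_k\le N$. By (4.1), $\sum a_i\le C$ and $N\Psi_k\mu_N\le C$. Lemmas 3.1(b) and 4.1 then give numbers $B_n\ge N^2$ with

$$\int\Psi_k|V_n|\le B_n,\qquad\sum_{N<n\le2N}B_n\le CN^3.$$

We claim that $\mathcal M(\Psi_k)\ge c$. Partition the circle into arcs $S$ with lengths in $[1/N,2/N]$. If $\varrho(t)\ge2^{-i}$, then $B(t,1/N)$ meets an arc with $\mu(S)\ge2^{-i}\mu(T)/3$. Hence

$$\int\log\frac1{\Psi_k}\le8\sum_{i\le k}|E_i|\le C\sum_{i\le k}2^{-i}\,\#\{S:\mu(S)\ge2^{-i}\mu(T)/3\}\le C,$$

which proves the claim.

By Lemma 3.3, $\Psi_k|V_n|/B_n\to0$ in measure on a fixed set of positive measure, uniformly for $N<n\le2N$. Inequality (3.1) forces $\mathcal M(\Psi_kV_n)=o(B_n)$, so $\mathcal M(V_n)=o(B_n)$ uniformly. Lemma 2.3 yields $J_{2N}-J_N=o(N^3)$. Summation over dyadic blocks proves (a).

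(b) Fix a large $\lambda$. Let $Z$ be the closed set of all $t$ with $\mu(B(t,r))\le\lambda r$ for every $r>0$, and let $\Omega$ be its complement. The maximal theorem gives $|\Omega|\le C\mu(T)/\lambda$. On $Z$, the measure $\mu$ is absolutely continuous with density $\bar x\le\lambda$. Constants may now depend on $\lambda$.

Take $\varrho=\frac14\operatorname{dist}(\cdot,Z)$, so that

$$\mu_N\le C(\varrho+1/N). \tag{4.2}$$

The weights $\Psi_i$ do not depend on $N$, and they decrease to a limit $\Psi_\infty$. On $E_i$ we have $\varrho>2^{-i-1}$. The tail bound for the Fejér kernel gives

$$\sum_i\int_Z(1-\chi_i)\le C\sum_i\int_{\{\varrho>2^{-i-1}\}}\frac{ds}{2^i\varrho(s)}<\infty.$$

Thus $\Psi_\infty>0$ almost everywhere on $Z$. This step is the classical Marcinkiewicz integral argument [15].

For fixed $R\ge1$, let $k$ be maximal with $\ell_k\le N/R$. By (4.1) and (4.2), the functions $N\Psi_k\mu_N$ are bounded by $CR$, and they tend to zero at every point of $\Omega$. Therefore

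$$N\int_\Omega\Psi_k\mu_N\,d\mu\to0. \tag{4.3}$$

Now let $R=R(N)$ tend to infinity so slowly that (4.3) remains true and $k\to\infty$. Then $\ell_k=o(N)$.

For each fixed $i$, Lemma 2.2(a) and the hypothesis give $a_i\to0$. By (4.2),

$$\sum_{i_0<i\le k}a_i\le C\int\sum_{i>i_0}2^i\varrho\,\Psi_{i-1}\,d\mu+C\frac{2^k}N.$$

The integral tends to zero as $i_0\to\infty$, by (4.1) and dominated convergence. Hence $\sum d_n=o(N^3)$. So there are sets $\mathcal S_N\subset(N,2N]$ of $N-o(N)$ integers on which $d_n=o(N^2)$ uniformly.

Let $n\in\mathcal S_N$. Lemma 3.1(b), together with (4.2) and (4.3), gives $\int\Psi_k|V_n|=O(N^2)$. Put $g=\bar x$ on $Z$ and $g=\delta$ on $\Omega$. By Lemma 3.1(a) with $\eta$ arbitrarily small, and by (4.3),

$$\int\Psi_kV_n\,g\le d_n+\int_\Omega\Psi_k(V_n)_-\,d\mu=o(N^2).$$

Lemma 3.2 shows that $x_n\to\bar x$ in measure on $Z$, for every choice of $n\in\mathcal S_N$. Thus

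$$\limsup_{N\to\infty}\frac1N\sum_{N<n\le2N}\int\min(1,|x_n-\bar x|)\le|\Omega|.$$

Letting $\lambda\to\infty$, we see that these integrals tend to zero in Cesàro mean. This is equivalent to the conclusion of (b).

(c) Lemma 3.1 gives $J_N\le CN^3\int\mu_N\,d\mu$, and $\mu_N\to0$ pointwise if there are no atoms. If $\mu=\bar x\,dt$, then $\|x_n-\bar x\|_1=2\int(\bar x-x_n)_+$. This is bounded, and it tends to zero along the set of orders in (b). □

The next result shows that atoms cannot be admitted in part (c).

**Theorem 4.3** *Let $\mu\ge\delta\,dt$ have an atom at $a$, and suppose that $\mu(B(a,r)\setminus\{a\})=O(r)$.*

(a) *There is no set of positive measure on which $x_n\to\bar x$ in measure.*

(b) *If $a=0$ and the rest of $\mu$ has a periodic $C^1$ density, the same is true of every subsequence.*

**Proof.** (a) Let $q(t)=\sin(t-a)F_k(t-a)/F_k(0)$. If $a\ne\pm\pi$, multiply $q$ by $(1+\cos t)/(1+\cos a)$. Then $q(\pi)=q(a)=0$ and $q'(a)=1$, and

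$$k|q(t)|+|q'(t)|\le C(1+k|t-a|)^{-1}.$$

Hence $\int q'\,d\mu\to\mu(\{a\})$ and $\int q^2\,d\mu=O(k^{-3})$. By (2.3), $J_n\ge cn^3$ for large $n$. Theorem 4.2(a) finishes the proof.

(b) We omit the index $n$ from $x_n,u_n,V_n$. Lemma 3.1(b) gives $J_n+\|V\|_1\le Cn^3$. Put

$$\phi=1-\cos t,\qquad e=\int\phi\,u'^2,\qquad\Delta=\int\phi V\,d\mu-\int\phi Vx.$$

For a fixed smooth $\zeta$, integration by parts gives $\int\zeta Vx=-\int\zeta u'^2+O(n^{3/2})$. In particular,

$$\Delta=\int\phi V\bar x+e+O(n^{3/2}). \tag{4.4}$$

The terms of degree $n+1$ cancel in $n\phi V+V'\sin t$. So this polynomial has the same integral against $\mu$ and against $x$. Using $V'x=(Vx-u'^2)'$ and integrating by parts, we find

$$n\Delta=\int(x-\bar x)V'\sin t=2J_n-2e+\int(\bar x\sin t)'V+O(n^{3/2}). \tag{4.5}$$

It follows that $\Delta\le Cn^2$. Apply Lemma 3.1(b) to the measure $\bar x\,dt$ and the $n$-weight $(\phi+n^{-2})/3$. With (4.4), this gives

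$$e+\int\phi|V|\le Cn^2.$$

By Cauchy–Schwarz, $\int\sqrt\phi\,|V|=O(n^{5/2})$. Moreover, $(\bar x\sin t)'=\bar x(0)+O(\sqrt\phi)$ and $\int V\ge0$. Hence (4.5) gives $n\Delta\ge2J_n-O(n^{5/2})\ge cn^3$ for large $n$.

Only the terms of degree $n+1$ in $\phi V$ contribute to $\Delta$. As in Lemma 2.3, $\Delta\le2\mu(T)\mathcal M(V)$. Thus $\mathcal M(\phi V)\ge cn^2$ and $\int\phi|V|\le Cn^2$ for all large $n$. By (3.1), no subsequence of $V_n/n^2$ tends to zero in measure on a set of positive measure. Lemma 3.3 completes the proof. □

## 5 Densities Bounded Away from Zero

From now on $\mu=\bar x\,dt$, and we ask when the whole sequence converges. The exponent $5/3$ is conjugate to the one in the following inequality.

**Lemma 5.1** *For $V\in\mathcal V_n$, with absolute constants,*

$$\int V_-^{5/2}\le C\int|V'''|\le Cn^3\|V\|_1.$$

**Proof.** For $s>0$, let $\nu(s)$ be the number of components of $\{V<-s\}$ on the circle which meet $\{V<-2s\}$. By (2.7), $|\{V<-2s\}|\le\pi s^{-1/2}\nu(s)$.

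In each such component, apply Taylor's formula between a minimum point and the nearer endpoint. This produces a point where $V''>s^2/2$. Between cyclically consecutive components there is a local maximum of $V$, where $V''\le0$. So the equation $V''=s^2/2$ has at least $\nu(s)$ solutions, and

$$\int V_-^{5/2}\le C\int_0^\infty s\,\nu(s)\,ds\le C\int_0^\infty\#\{V''=y\}\,dy\le C\int|V'''|.$$

The second inequality of the lemma is Bernstein's. □

**Theorem 5.2** *If $\bar x\ge\delta>0$ and $\bar x\in L^{5/3}$, then $\|x_n-\bar x\|_1\to0$.*

**Proof.** Since $\int V_n\bar x\le0$, Hölder's inequality and Lemma 5.1 give

$$\delta\|V_n\|_1\le2\int(V_n)_-\bar x\le C\|\bar x\|_{5/3}\big(n^3\|V_n\|_1\big)^{2/5}.$$

Therefore, with an absolute constant,

$$\|V_n\|_1\le Cn^2\int(\bar x/\delta)^{5/3}. \tag{5.1}$$

By Lemma 5.1 again, $\|(V_n)_-\|_{5/2}=O(n^2)$. For $g=\min(\bar x,R)$ with $R\ge\delta$ we get

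$$\int V_ng\le\int(V_n)_-(\bar x-g)\le Cn^2\|\bar x-g\|_{5/3}.$$

The last norm tends to zero as $R\to\infty$. Lemma 3.2 with $\Psi=1$ gives convergence in measure. Since $\int x_n=\int\bar x$, the convergence holds in $L^1$. □

We say that the estimates *collapse* if $\liminf\int\min(x_n,1)=0$. A subsequence then tends to zero almost everywhere, and $\limsup\|x_n-\bar x\|_1=2\|\bar x\|_1$, the largest value possible. The densities with this property form the intersection of the sets

$$U_j=\Big\{\bar x:\int\min(x_n,1)<1/j\ \text{ for some }n\ge j\Big\}.$$

These sets are relatively open in $L^1$, by the continuity noted in Section 2.

To produce a collapse, we hide a sharp peak behind a comb, so that the data reveal it within a very short range of orders. Masses placed at the zeros of a polynomial were used by Rakhmanov [12] to construct large orthogonal polynomials in Steklov's problem; see also [1]. That idea suggested our comb.

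Let $N$ be even, let $\Pi_N$ be the Legendre polynomial, and put $\psi(t)=\Pi_N(\cos(t/2))\in\mathcal T_{N/2}$. The derivative $\psi'$ has $N$ simple zeros $t_j$ on the circle, one of which is $0$. We need three classical facts. An arc of length $1/N$ contains a bounded number of the $t_j$, and

$$|\psi^{(i)}(t)|\le\frac{CN^i}{(1+N|t|)^{1/2}}\quad(i=0,1,2),\qquad|\psi''(t_j)|\ge\frac{cN^2}{(1+N|t_j|)^{1/2}}. \tag{5.2}$$

The upper bounds follow from [13, Theorem 7.3.3] and (2.4). The other two facts are [13, Theorem 8.9.1] for the Jacobi polynomial with parameters $(1,1)$, which is a multiple of $\Pi_N'$, together with $\psi''(0)=-N(N+1)/8$.

**Lemma 5.3** *If $0\le P\in\mathcal T_{N-1}$, then $\|P\|_\infty\le C\log N\sum_jP(t_j)$.*

**Proof.** Write $P(t)=|r(e^{it})|^2$ with $\deg r<N$, and interpolate $r$ at the points $e^{it_j}$. The Lagrange polynomials satisfy

$$|l_j(e^{it})|^2=\frac{\psi'(t)^2}{\psi''(t_j)^2\,|e^{it}-e^{it_j}|^2}\le\frac C{1+N|t-t_j|}.$$

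For $|t-t_j|\le1/N$, this follows from (5.2) and the mean value theorem. Otherwise it follows from (5.2) and $1+N|t_j|\le(1+N|t|)(1+N|t-t_j|)$. Hence $\sum_j|l_j|^2\le C\log N$, and Cauchy–Schwarz applies. □

Fix a smooth even probability density $b$ supported in $[-1,1]$ with $J(b)<\infty$, and put $b_\epsilon(t)=\epsilon^{-1}b(t/\epsilon)$.

**Theorem 5.4** *Let $X=\{\bar x\in\bigcap_{p<5/3}L^p:\bar x\ge1\}$, with the complete metrizable topology of all these $L^p$ norms. The estimates collapse for every $\bar x$ in a dense $G_\delta$ subset of $X$.*

**Proof.** By Baire's theorem, it suffices to show that every continuous $f\ge1$ lies in the closure of every $U_j$. For large even $N$, put

$$\Lambda=\log N,\quad Q=e^{\sqrt\Lambda},\quad m=QN^{-1/2},\quad\epsilon=(mN^3)^{-1/2},\quad\omega=N^{-1}\Lambda^{-2},$$

and define

$$\Gamma=\frac{\Lambda^4}N\sum_{|t_j|\le\Lambda^{-13}}b_\omega(\cdot-t_j),\qquad\bar x=f+\Gamma+mb_\epsilon.$$

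We have $\Gamma\le C\Lambda^6$ and $\|\Gamma\|_2^2\le C/\Lambda$. Also $\int(mb_\epsilon)^p=C_pQ^{(3p-1)/2}N^{(3p-5)/4}$. Thus $\bar x\to f$ in $X$ as $N\to\infty$. By (5.1),

$$\|V_n\|_1\le CQ^2N^2\qquad(n\le N). \tag{5.3}$$

*Step 1: a lower bound at order $N$.* We use (2.3) with $q=\psi'$. By (5.2),

$$\int\psi'^2\bar x\le CN\Lambda+C\frac{\Lambda^4}N\sum_j\frac{\omega^2N^4}{1+N|t_j|}+Cm\epsilon^2N^4\le CN\Lambda.$$

Since $N\epsilon\to0$, the peak contributes at least $cmN^2=cQN^{3/2}$ in modulus to $\int\psi''\bar x$. The remaining terms contribute $O(\Lambda^6N^{3/2})$. Hence

$$J_N\ge cQ^2N^2/\Lambda. \tag{5.4}$$

*Step 2: an upper bound at a slightly smaller order.* Let $\ell=\lceil\Lambda^{27}\rceil$, $n_0=N-1-\ell$ and $\kappa(t)=\cos^{2\ell}(t/2)\in\mathcal T_\ell$. For $|t|\ge\Lambda^{-13}$ we have $\kappa\le e^{-\Lambda/4}\le\Lambda^{-4}$.

Let $0\le P\in\mathcal T_{n_0}$. Since $b$ is even, (2.4) gives

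$$P(t_j)\le\int Pb_\omega(\cdot-t_j)+C\Lambda^{-4}P^*(t_j).$$

Moreover, $\sum_jP^*(t_j)\le CN\int P$. It follows that $\sum_j\kappa(t_j)P(t_j)\le CN\Lambda^{-4}\int P(1+\Gamma)$.

On $|t|\le1/N$ we have $\kappa\ge1/2$. Bernstein's inequality for $\kappa$ and $\kappa P$, followed by Lemma 5.3, gives

$$\sup_{|t|\le1/N}|P''|\le CN^2\|\kappa P\|_\infty\le CN^3\Lambda^{-3}\int P(1+\Gamma).$$

Since $m\epsilon^2=N^{-3}$ and $\Lambda\epsilon<1/N$, we conclude that

$$\Big|m\int P(b_\epsilon-b_{\Lambda\epsilon})\Big|\le\frac C\Lambda\int P(1+\Gamma).$$

So for large $N$, the function $g=\frac12+\Gamma+m(b_\epsilon-b_{\Lambda\epsilon})$ satisfies $\int Pg\ge0$ for all such $P$. By the Carathéodory–Toeplitz theorem, some measure $\sigma\ge0$ has the moments of $g$ up to order $n_0$. As $\|F_{n_0}''\|_\infty\le CN^3$, we have $F_{n_0}*\sigma=F_{n_0}*g\le C\Lambda^6$.

The measure $\nu=(f-\frac12)\,dt+\sigma$ therefore has bounded mass, and $N\nu_N\le C\Lambda^6$. Lemma 3.1 gives $J_{n_0}(\nu)\le CN^2\Lambda^6$. Up to order $n_0$, the moments of $\bar x$ are those of $\nu+mb_{\Lambda\epsilon}\,dt$. By (2.2),

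$$J_{n_0}\le J_{n_0}(\nu)+J(mb_{\Lambda\epsilon})\le CQ^2N^2/\Lambda^2. \tag{5.5}$$

*Step 3: collapse.* By (5.4) and (5.5), some $n\in(n_0,N]$ satisfies $J_n-J_{n-1}\ge cQ^2N^2\Lambda^{-28}$. Lemma 2.3, (5.3) and (3.1) give

$$\big|\{|V_n|\le QN^2\}\big|\le C\frac{\log\Lambda}{\log Q}\to0.$$

Lemma 3.4 with $A=Q$ shows that $\int\min(x_n,1)\to0$. Thus $\bar x\in U_j$ for large $N$. □

**Remark.** Every density in Theorem 5.4 satisfies (1.2). The collapse takes place along a set of orders of density zero.

## 6 Densities with Zeros

When $\bar x$ may vanish, the threshold is one of smoothness. We first describe the negative part of a dual feasible polynomial.

**Lemma 6.1** *Let $V\in\mathcal V_n$, $n\ge1$. The set $\{V<0\}$ is covered by at most $Cn$ closed intervals. For each of them there are a point $\tau$ and a number $\lambda>0$ such that, on that interval,*

$$\sqrt{V_-(t)}\le C\lambda e^{-\lambda|t-\tau|/9}.$$

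*In particular, $\int\sqrt{V_-}\le Cn$. The constants are absolute.*

**Proof.** We may assume that $V\neq0$. Factorization gives $|V(t)|=a\prod_j(\cosh y_j-\cos(t-s_j))^{1/2}$, with $a>0$, $y_j\ge0$ and at most $2n$ factors. We have

$$\frac{d^2}{ds^2}\,\frac12\log(\cosh y-\cos s)=\frac{\cos s\cosh y-1}{2(\cosh y-\cos s)^2}.$$

This is at most $y^{-2}$, and it is nonpositive for $y\le|s|\le\pi$. Away from the zeros of $V$, it follows that

$$(\log|V|)''\le\rho^2,\qquad\text{where }\rho=\sum_{y_j>0}y_j^{-1}1_{B(s_j,y_j)}.$$

The step function $\rho$ has at most $4n$ jumps, and $\int\rho\le4n$. So $T$ splits into at most $Cn$ intervals $S$, inside each of which $V\ne0$, $\rho$ is constant and $\rho|S|\le1$. Subtracting a quadratic from $\log|V|$, we obtain a concave function $\varphi$ on $S$ with $e^{2\varphi}\le|V|\le2e^{2\varphi}$.

Suppose that $V<0$ inside $S$. Let $\tau$ maximize $\varphi$ on $S$, and put $\lambda=e^{\varphi(\tau)}$. By (2.7), the interval $\{\varphi\ge\varphi(\tau)-1\}$ has length at most $\pi e/\lambda<9/\lambda$. Concavity gives $\varphi(t)\le\varphi(\tau)+1-\lambda|t-\tau|/9$ on $S$. □

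**Theorem 6.2** *Let $\bar x\ge0$ be periodic, not identically zero, and Lipschitz with constant $L>0$. Then $I(x_n)\le CLn$ with an absolute constant, and $\|x_n-\bar x\|_1=O(n^{-1/2})$.*

**Proof.** Put $r=\bar x/L$, $V=V_n$ and $E=\{r^2V_->1\}$. We claim that $E$ is covered by at most $Cn$ arcs $B(a,r(a)/4)$ with $r(a)>0$.

Let $t\in E$ lie in one of the intervals of Lemma 6.1. Either $t\in B(\tau,r(\tau)/4)$, or $r(t)\le5|t-\tau|$. In the second case, the inequality

$$1<Cr(t)\lambda e^{-\lambda|t-\tau|/9}$$

forces $r(t)\ge c/\lambda$ and $|t-\tau|\le C/\lambda$. A maximal $c/(4\lambda)$-separated set of such points has bounded cardinality, and the arcs centred at its points cover the others. This proves the claim.

For each arc choose a Lipschitz function $0\le\zeta_a\le1$ which equals one on it, vanishes outside $B(a,r(a)/2)$, and satisfies $|\zeta_a'|\le4/r(a)$. On $B(a,r(a)/2)$, the density $\bar x$ lies between $Lr(a)/2$ and $3Lr(a)/2$. Hence $J(\zeta_a^2\bar x)\le CL$.

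With $\zeta=\max_a\zeta_a$ we get $J(\zeta^2\bar x)\le\sum_aJ(\zeta_a^2\bar x)\le CLn$. Therefore

$$J_n=-\int V\bar x\le J(\zeta^2\bar x)+\int_{T\setminus E}V_-\bar x\le CLn+L\int\sqrt{V_-}\le CLn.$$

The variation of $x_n$ on the circle is at most $2\|x_n'\|_1\le4(\mu(T)J_n)^{1/2}$. Since $\int|t|G_n\le C/n$, we obtain $\|x_n-G_n*x_n\|_1=O(n^{-1/2})$. Finally, $G_n*x_n=G_n*\bar x=\bar x+O(1/n)$. □

**Theorem 6.3** *Let $Y$ be the set of nonzero periodic functions $\bar x\ge0$ with $\bar x(0)=0$ which belong to $C^\alpha$ for every $\alpha<1$, with the topology of all these Hölder norms. For every $\bar x$ in a dense $G_\delta$ subset of $Y$, the origin is the only zero of $\bar x$ and the estimates collapse.*

**Proof.** The space $Y$ is a Baire space, and positivity on $\{|t|\ge1/j\}$ is an open and dense condition. It remains to show that each $U_j$ is dense in $Y$ for each norm $C^\alpha$.

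Fix $\beta\in(\alpha,1)$. Choose an integer $k\ge1$ so large that

$$r:=\frac{(2k+3)(1-\beta)}{3+\beta}>2+4\pi j.$$

The functions $f=g\sin^{2k}(t/2)$, with $g$ a strictly positive trigonometric polynomial, are dense in $Y$. Indeed, for $y\in Y$ we have $(y-\eta)_+\to y$ as $\eta\to0$. Mollification then gives smooth approximants which vanish near $0$. Their quotients by $\sin^{2k}(t/2)$ can be approximated in $C^1$ by strictly positive trigonometric polynomials.

Fix such an $f$. Constants may depend on $f$ and $k$. For large even $N$, put

$$\epsilon=N^{-(2k+3)/(3+\beta)},\qquad m=\epsilon^{1+\beta},\qquad\bar x=f+mb_\epsilon(\cdot-\epsilon).$$

Then $\bar x\in Y$, and $\bar x\to f$ in $C^\alpha$. We also have $N\epsilon\to0$, $m\epsilon^2=N^{-2k-3}$ and $m\epsilon^{-2}=N^r$.

*A large increment.* Let $q=(F_i/F_i(0))^{k+2}\sin t$ with $i=\lfloor N/(4k+8)\rfloor$. Then $q\in\mathcal T_{N/2}$, $q(0)=q(\pi)=0$, $q'(0)=1$, and

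$$N|q|+|q'|\le C(1+N|t|)^{-2k-3}.$$

Hence $\int q^2\bar x\le Cm\epsilon^2$ and $\int q'\bar x\ge m/2-CN^{-2k-1}\ge m/4$. By (2.3), $J_N\ge cN^r$.

Choose $n\le N$ with $J_n-J_{n-1}\ge cN^{r-1}$. This $n$ tends to infinity with $N$, because the values of any fixed order converge to those of $f$. Put $W=fV_n$, which lies in $\mathcal T_{2N}$ for large $N$. Since $\mathcal M(f)>0$, Lemma 2.3 gives

$$\mathcal M(W)\ge cN^{r-1}. \tag{6.1}$$

*An upper bound for $W$.* By Bernstein's inequality, $|V_n|\ge\|V_n\|_\infty/2$ on a closed arc of length $1/N$. That arc contains a point with $|t|\ge1/(2N)$, so $\|V_n\|_\infty\le CN^{2k}\|W\|_\infty$. From $\int V_n\bar x\le0$ and (2.6) we get

$$\int W\le m\|(V_n)_-\|_\infty\le mN\|V_n\|_\infty^{1/2}\le C\big(N^{r-1}\|W\|_\infty\big)^{1/2}.$$

Now test $V_n$ with $y=f\cdot(1-W/(2\|W\|_\infty))$, which satisfies $J(y)\le CN^2$. Since $\int W^2\ge c\|W\|_\infty^2/N$, this gives

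$$\frac{c\|W\|_\infty}N\le\int W+CN^2.$$

The last two inequalities imply

$$\|W\|_\infty\le CN^{r+1}. \tag{6.2}$$

*Collapse.* By (3.1), (6.1) and (6.2),

$$\big|\{|V_n|\le N^3\}\big|\le\big|\{|W|\le\|f\|_\infty N^3\}\big|\le\frac{4\pi}{r-2}+o(1).$$

Since $4\pi/(r-2)<1/j$, Lemma 3.4 with $A=N$ shows that $\bar x\in U_j$ for large $N$. □

## 7 Stochastic Convergence

Noll [11, Theorem 4.1] treats sample data at a fixed order and a fixed tolerance, for a positive spectral density of class $C^4$. The proof of Theorem 5.2 gives $L^1$ consistency with a growing order, without any tolerance or smoothness.

Let $\gamma$ be the autocovariance function of a stationary process. Let $\hat\gamma$ be the sample autocovariance function of $M$ observations, with divisor $M$. Its values are the moments of the periodogram. So $(P_n)$ with $b_k=\hat\gamma(k)$ has a positive solution $\hat x_n$ unless $\hat\gamma(0)=0$, in which case we put $\hat x_n=0$.

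**Theorem 7.1** *Suppose that the process has a spectral density $\bar x\ge\delta>0$ in $L^{5/3}$, and that*

$$E|\hat\gamma(k)-\gamma(k)|\le CM^{-1/2}\qquad\text{for }0\le k\le M^{1/2}. \tag{7.1}$$

*If $n\to\infty$ and $n^2/M\to0$, then $\|\hat x_n-\bar x\|_1\to0$ in probability.*

**Proof.** By (7.1), $\epsilon_n=\sum_{|k|\le n}|\hat\gamma(k)-\gamma(k)|$ tends to zero in probability. Passing to subsequences, we may assume that it tends to zero almost surely, and argue for a fixed realization.

For $P\in\mathcal T_n$ we have $|\int P(\hat x_n-\bar x)|\le\epsilon_n\|P\|_1$. The dual solution for the sample data therefore satisfies $\int\hat V_n\bar x\le\epsilon_n\|\hat V_n\|_1$.

In the proof of Theorem 5.2, this changes $\delta$ into $\delta-\epsilon_n$ in (5.1), and it adds $o(n^2)$ to the bound for $\int\hat V_ng$. In the proof of Lemma 3.2, the convolutions of $\hat x_n$ with $G_n$ and $F_j$ differ from those of $\bar x$ by at most $\epsilon_n$. Hence $\hat x_n\to\bar x$ in measure. Since $\int\hat x_n\to\int\bar x$, the convergence holds in $L^1$. □

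Condition (7.1) holds for moving averages with absolutely summable coefficients whose innovations are independent and identically distributed with a finite fourth moment. This follows from the covariance computation behind Bartlett's formula [5, Section 7.3].

## Conclusion

Finite Fisher information is far from necessary for the consistency of the Fisher best entropy estimates. Among densities bounded away from zero, the exact integrability threshold is $5/3$, and mere integrability suffices along a set of orders of density one. Among densities which may vanish, the exact Hölder threshold is one. Below these thresholds, or in the presence of a spectral line on a background bounded away from zero and infinity, a local feature of the spectrum can spoil the estimate at all frequencies. Our results concern exact matching of trigonometric moments in one variable. Algebraic moments, several variables and programs with a tolerance are not treated here.
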